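# Distribution of the Wigner time delay in multichannel disordered wires of any length – exact solution of the isotropic model in the unitary class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wave reflected by a disordered wire with $N$ channels is delayed by a random time $\tau$, the Wigner time delay, which also measures the density of states of the wire. We determine its distribution within the isotropic weak-disorder model, in the unitary class ($\beta=2$). For every $N$ and every finite length, the Laplace transform is a Fredholm determinant on the interval occupied by the wire, with an explicit kernel that does not depend on the length. The formula persists for thick wires ($N\to\infty$ at fixed ratio of length to localisation length), where it covers the whole crossover from diffusion to localisation. Its logarithm obeys a closed partial differential equation, derived from the Yajima–Oikawa system, which generates all cumulants. For the semi-infinite thick wire we prove a second exact formula, in which the Coulomb gas exponential is factored out. It gives the density $\mathscr P(\tau)\simeq\mathrm{const}\times\tau^{-25/12}e^{-27/(32\tau^2)}$ as $\tau\to0$. The exponential is the one found by Grabsch and Texier, but the prefactor $\tau^{-2}$ deduced from their conjecture is not exact. At any fixed finite length, the probability of a short delay differs from its semi-infinite value by a bounded factor.

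## 1. Introduction

The Wigner time delay is a basic example of a mesoscopic observable whose average says little about a given sample (see [1] for a review). For a wire with $N$ channels and reflection matrix $\mathcal S$, it is the normalised trace $\tau=\frac1N\operatorname{tr}\mathcal Q$ of the Wigner–Smith matrix $\mathcal Q=-\mathrm i\,\mathcal S^\dagger\partial_E\mathcal S$. For one channel and weak disorder, its distribution has been known at every length since the 1990s [2, 3]; see [4] for recent developments.

For several channels the simplest situation is the semi-infinite wire. Beenakker and Brouwer [5] showed that the eigenvalues of $\mathcal Q^{-1}$ then form a Laguerre ensemble. In the unitary class, and in suitable units,

$$P(\lambda_1,\dots,\lambda_N)\propto\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_k e^{-\lambda_k},\qquad\lambda_k>0. \tag{1}$$

Thus $\tau=\frac1N\sum_i\lambda_i^{-1}$ is a linear statistic with infinite mean. Grabsch and Texier [6] observed that its large deviation function is monotonic, so that the shape of the distribution depends on the pre-exponential factor. From a general conjecture for this factor they deduced, for $\beta=2$, the limit law

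$$\mathscr P_{\rm GT}(\tau)=\frac{3\sqrt3}{2\sqrt{2\pi}\,\tau^2}\,e^{-27/(32\tau^2)} . \tag{2}$$

They asked for a rigorous treatment of the transition between a soft and a hard edge which underlies this regime. Independently, the Laplace transform of $\sum_i\lambda_i^{-1}$ in the ensemble (1) is known to be governed by Painlevé III equations [7, 8, 9].

A real wire has a finite length, and much less is known in that case. Ossipov [10] obtained the mean density of the eigenvalues of $\mathcal Q$ for large $N$. Grabsch and Texier [11] represented $\mathcal Q$ as an exponential functional of a matrix Brownian motion, computed its first moments, and recovered (1) from the matrix Dufresne identity [12]. Gautié, Bouchaud and Le Doussal [13] mapped the eigenvalues of this functional onto fermions in a Morse potential, which are free for $\beta=2$. A finite-$N$ solution of the related problem with absorption, due to Fyodorov, is announced in [14]. To our knowledge, the distribution of $\tau$ in a thick wire of finite length has not been determined, and no closed equation is known for it when $N>1$.

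This article has two aims. In Section 2 we solve the finite-length problem for $\beta=2$ and all $N\le\infty$, by a Fredholm determinant (Theorem 1) and a differential equation (Theorem 2). These are tested in Section 3, where cumulants are also extracted. In Section 4 we return to the question of [6]. We obtain the exact law that replaces (2) and its true pre-exponential factor (Theorem 3), and we show that it controls short delays at every length (Theorem 4).

The representation of [11] is taken as the definition of the model. We do not re-examine its derivation from the Schrödinger equation. The specialised published results that we use are stated in the Appendix.

## 2. Non-colliding paths and time delay distribution

### 2.1. The model

Let $\xi$ be the localisation length (the inverse of the smallest Lyapunov exponent) and $v$ the velocity. Times are measured in units of $\xi/v$. The length $L$ of the wire, which is closed at its far end, enters through $\ell=2L/\xi$.

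Let $H(t)$ be an $N\times N$ Hermitian Brownian motion with $\mathrm dH_{ab}\,\mathrm dH_{cd}=2\delta_{ad}\delta_{bc}\,\mathrm dt$. In Itô form the model reads

$$\mathrm dX=\Big(\tfrac12\mathrm dH-\tfrac N4\mathrm dt\Big)X,\quad X(0)=\mathbf 1,\qquad Y=X^\dagger X,\qquad\mathcal Q(\ell)=\int_0^\ell Y(t)\,\mathrm dt .$$

Our objects of study are

$$\tau_N(\ell)=\frac1N\operatorname{tr}\mathcal Q(\ell),\qquad F_N(p,\ell)=\big\langle e^{-p\,\tau_N(\ell)}\big\rangle .$$

Itô's formula gives $\mathrm dY=X^\dagger\mathrm dH\,X$. Hence $Y$ is a martingale with

$$\mathrm dY_{ab}\,\mathrm dY_{cd}=2\,Y_{ad}Y_{cb}\,\mathrm dt . \tag{3}$$

This relation determines the law of $Y$ from its initial value, and it is preserved by $Y\to G^\dagger YG$ for any fixed invertible $G$. Each diagonal entry of $Y$ is distributed as $Z(t)=e^{\sqrt2B(t)-t}$, where $B$ is a standard Brownian motion. The eigenvalues $x_i$ of $Y$ have the generator

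$$\mathcal G=\sum_i x_i^2\partial_i^2+2\sum_{i\ne j}\frac{x_ix_j}{x_i-x_j}\,\partial_i . \tag{4}$$

Cutting the wire at $t$ gives

$$\mathcal Q(t+s)=\mathcal Q(t)+X(t)^\dagger\,\mathcal Q'(s)\,X(t), \tag{5}$$

where $\mathcal Q'$ is a copy of $\mathcal Q$ independent of the first piece. Therefore $\mathsf P_\ell\varphi(Q)=\langle\varphi(\mathcal Q(\ell)+X(\ell)^\dagger QX(\ell))\rangle$ is a Markov semigroup. On eigenvalues it is a non-colliding diffusion [11, 12, 13] with generator

$$\mathcal G+\sum_i\partial_i=\Pi^{-1}\sum_i\partial_i\,x_i^2\,\Pi\,\partial_i,\qquad\Pi\propto\prod_{i<j}(x_i^{-1}-x_j^{-1})^2\prod_kx_k^{-2}e^{-1/x_k}. \tag{6}$$

It is thus reversible with respect to $\Pi$. Since $X(\ell)\to0$, $\Pi$ is the eigenvalue law of $\mathcal Q(\infty)$, which is Eq. (1).

### 2.2. The thick wire limit

Equation (3) does not contain $N$. The $N$-channel process is therefore a corner of the $(N+1)$-channel one, and all $N$ can be realised on one probability space.

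The diagonal entries $Y_{aa}(\cdot)$ form an exchangeable sequence. By de Finetti's theorem they are independent and identically distributed conditionally on the exchangeable $\sigma$-field $\mathcal E$. For each $\ell\le\infty$ we get, almost surely,

$$\tau_N(\ell)\longrightarrow\tau_\infty(\ell)=\langle\mathcal Q_{11}(\ell)\,|\,\mathcal E\rangle .$$

We write $F_\infty$ for the Laplace transform of the limit. Jensen's inequality gives $F_N\ge F_\infty$. Monotone convergence gives $\tau_\infty(\ell)\uparrow\tau_\infty(\infty)$. This last variable is almost surely finite, being proportional in law to the sum of the inverse points of the Bessel process [9].

We also need convergence of derivatives. For $m_n=N^{-n}\operatorname{tr}Y^n$, Eq. (3) gives

$$\mathcal Gm_n=n\sum_{k=1}^{n-1}m_km_{n-k},\qquad\mathrm dm_n\,\mathrm dm_k=2nk\,m_{n+k}\,\mathrm dt. \tag{7}$$

Any derivative of $F_N$ is therefore the average of $e^{-p\tau_N}$ times a polynomial in $p$, $\tau_N$ and the $m_n(\ell)$, with coefficients independent of $N$. Moreover $0\le m_n\le m_1^n$ and $\langle m_1^n\rangle\le\langle Z^n\rangle$. These derivatives are thus locally bounded, uniformly in $N$. It follows that $F_N\to F_\infty$, with all derivatives, uniformly on compact subsets of $[0,\infty)^2$.

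### 2.3. Reduction to one channel

For $q>0$ and integer $j$, introduce the one-channel quantities

$$\chi_j(q,t)=\Big\langle\big(qZ(t)\big)^{-j}\,e^{-q\int_0^tZ}\Big\rangle .$$

Itô's formula and the Feynman–Kac formula give two expressions for their time derivative:

$$\partial_t\chi_j=j(j+1)\chi_j-\chi_{j-1},\qquad\partial_t\chi_j=(q^2\partial_q^2-q)\chi_j . \tag{8}$$

The first is a form of Dufresne's recurrence between exponential functionals with different drifts [15]. It shows, together with the finiteness of all moments, that $q^j\chi_j$ is smooth on $[0,\infty)^2$. By the Cameron–Martin formula,

$$\chi_{-1}(q,t)=q\,\big\langle e^{-qI_t}\big\rangle,\qquad I_t=\int_0^te^{\sqrt2B(s)+s}\,\mathrm ds . \tag{9}$$

Let $P$ be a positive definite matrix with distinct eigenvalues $q_1,\dots,q_N$, and put $E_N=\sum_{j=0}^{N-1}j(j+1)$. Then

$$\big\langle e^{-\operatorname{tr}P\mathcal Q(\ell)}\big\rangle=e^{-E_N\ell}\,\frac{\det[\chi_j(q_i,\ell)]}{\det[q_i^{-j}]},\qquad j=0,\dots,N-1. \tag{10}$$

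This is the free-fermion structure used in [13] and, for the conductance, in [16]. We prove it by the argument of Karlin and McGregor.

The matrix $P^{1/2}YP^{1/2}$ obeys (3), so its eigenvalues follow (4) starting from the $q_i$. Let $\mathcal V(x)=\det[x_i^{-j}]$. One has

$$x_i^2\partial_i\ln|\mathcal V|=\sum_{k\ne i}\frac{x_ix_k}{x_i-x_k}.$$

Take independent paths $x_i(t)=q_iZ_i(t)$, and let $T$ be their first collision time. Each term in the expansion of $e^{-E_Nt}\mathcal V(x(t))$ is a martingale. Hence $e^{-E_N\ell}\,\mathcal V(x(\ell))\,\mathbf 1_{T>\ell}/\mathcal V(q)$ is a probability density. By Girsanov's theorem it turns the independent paths into the diffusion (4). The left side of (10) is therefore

$$\frac{e^{-E_N\ell}}{\mathcal V(q)}\Big\langle\mathcal V(x(\ell))\,e^{-\sum_i\int_0^\ell x_i}\,\mathbf 1_{T>\ell}\Big\rangle .$$

Exchanging the two colliding paths after $T$ reverses the sign of $\mathcal V$ and preserves the exponential. The indicator can thus be removed, and expanding the determinant gives (10).

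### 2.4. Fredholm determinant

Define

$$c_j(t)=\sum_{k=0}^j\frac{(-1)^k(2k+1)}{(j-k)!\,(j+k+1)!}\,e^{-k(k+1)t}. \tag{11}$$

With $L_N$ the Laguerre polynomial and $J_0$ the Bessel function, set

$$\mathcal A_N(z,t)=\sum_{j=0}^{N-1}\binom{N-1}{j}\Big(-\frac zN\Big)^jc_j(t),\qquad\mathcal B_N(z,t)=\Big\langle e^{-zI_t/N}L_N\Big(\frac{zI_t}N\Big)\Big\rangle,$$

$$\mathcal A_\infty(z,t)=\sum_{j\ge0}\frac{(-z)^j}{j!}\,c_j(t),\qquad\mathcal B_\infty(z,t)=\Big\langle J_0\big(2\sqrt{zI_t}\big)\Big\rangle .$$

These averages are ordinary integrals, because $I_t$ has the known density [15, 17]

$$\frac{e^{\pi^2/4t-t/4}}{\pi\sqrt t\;I^{3/2}}\int_0^\infty e^{-\theta^2/t-\cosh^2\theta/I}\,\sinh2\theta\,\sin\frac{\pi\theta}t\,\mathrm d\theta .$$

This expression is not needed in the proofs.

**Theorem 1.** *For the model of §2.1, with $1\le N\le\infty$, $p\ge0$ and $0\le\ell<\infty$,*

$$\boxed{\;F_N(p,\ell)=\det(1-K_N)_{L^2(0,\ell)},\qquad K_N(t,t')=\int_0^p\mathcal A_N(z,t)\,\mathcal B_N(z,t')\,\mathrm dz\;} \tag{12}$$

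*The kernel is continuous, and the determinant is the sum of its Fredholm series.*

*Proof.* Let $N<\infty$. The key point is that the first equation in (8) couples $\chi_0,\dots,\chi_{N-1}$ to only one further function, $\chi_{-1}$.

*Integration along the wire.* Let $\chi=(\chi_0,\dots,\chi_{N-1})^{\mathsf T}$ and let $e_0$ be the first basis vector. Let $\Lambda$ be the lower bidiagonal matrix with diagonal entries $j(j+1)$ and subdiagonal entries $-1$. Then

$$\partial_t\chi=\Lambda\chi-\chi_{-1}e_0 .$$

The $j$th component of $e^{-t\Lambda}e_0$ has Laplace transform $\prod_{k=0}^j(s+k(k+1))^{-1}$. Partial fractions identify it with (11). It is a convolution of $j+1$ functions with values in $[0,1]$, so $0\le c_j(t)\le t^j/j!$. Variation of constants gives

$$\tilde\chi_j(q):=\big(e^{-\ell\Lambda}\chi(q,\ell)\big)_j=q^{-j}-\int_0^\ell c_j(t)\,\chi_{-1}(q,t)\,\mathrm dt. \tag{13}$$

Since $\det e^{-\ell\Lambda}=e^{-E_N\ell}$, the right side of (10) equals $\det[\tilde\chi_j(q_i)]/\det[q_i^{-j}]$.

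*Confluence.* Let all the $q_i$ tend to $q=p/N$. The ratio becomes a ratio of Wronskians. The operators

$$\mathcal D_k=\frac{(-q)^k}{k!\,(N-1-k)!}\prod_{\substack{m=0\\m\ne k}}^{N-1}(q\partial_q+m),\qquad k=0,\dots,N-1,$$

have order $N-1$ and satisfy $\mathcal D_kq^{-j}=\delta_{jk}$. Taking linear combinations of rows, we obtain

$$F_N=\det[\mathcal D_k\tilde\chi_j].$$

*Evaluation.* For any function $g$,

$$\partial_q(q^kg)=q^{k-1}(q\partial_q+k)g,\qquad\prod_{m=0}^{N-1}(q\partial_q+m)\,(qg)=q\,\partial_q^N(q^Ng).$$

Rodrigues' formula then yields

$$\partial_q\,\mathcal D_k\big(qe^{-qI}\big)=N\binom{N-1}k(-q)^k\,e^{-qI}L_N(qI).$$

The function $\mathcal D_k(qe^{-qI})$ vanishes at $q=0$. We integrate up to $q=p/N$, average over $I=I_t$, and use (9) and (13):

$$\mathcal D_k\tilde\chi_j=\delta_{jk}-\int_0^\ell\mathrm dt\;c_j(t)\int_0^p\mathrm dz\,\binom{N-1}k\Big(-\frac zN\Big)^k\mathcal B_N(z,t).$$

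The identity $\det(1-RS)=\det(1-SR)$ for finite-rank operators now gives (12).

*The limit.* For $x\ge0$ one has the classical facts $|e^{-x}L_N(x)|\le1$ and $L_N(x/N)\to J_0(2\sqrt x)$. Thus $|\mathcal B_N|\le1$ and $\mathcal B_N\to\mathcal B_\infty$. The bound on $c_j$ gives $|\mathcal A_N|\le e^{zt}$ and $\mathcal A_N\to\mathcal A_\infty$. So $K_N\to K_\infty$ pointwise and boundedly on $[0,\ell]^2$. Hadamard's inequality allows us to pass to the limit in the Fredholm series. QED.

### 2.5. A closed differential equation

We write $y=\ln p$ and denote partial derivatives by subscripts.

**Theorem 2.** *For the same model, with $1\le N\le\infty$, $p>0$ and $\ell<\infty$, the function $f=\ln F_N$ satisfies*

$$\boxed{\;f_{\ell\ell\ell}=\partial_y\left(f_{yyy\ell}+\frac{f_{\ell\ell}^2-f_{yy\ell}^2}{f_{y\ell}}\right)+\Big(4f_{yyy}-\frac{2p}N\Big)f_{y\ell}\;} \tag{14}$$

*wherever $f_{y\ell}\ne0$.*

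Since $f_{y\ell}=-p+O(p^2)$ is analytic for $p>0$, the condition excludes at most isolated values of $p$ for each $\ell$.

*Proof.* Let $N<\infty$, $q=p/N$ and $\phi_j=e^{\ell/4}q^{-1/2}\chi_j(q,\ell)$. By (8),

$$\partial_\ell\phi_j=(j+\tfrac12)^2\phi_j-\phi_{j-1}=\Big(\partial_y^2-\frac{e^y}N\Big)\phi_j .$$

Put $T_n=\det[\partial_y^i\partial_\ell^k\phi_{N-1}]_{i,k=0}^{n-1}$. By the first equality and column operations, $T_n$ is, up to sign, the Wronskian in $y$ of $\phi_{N-n},\dots,\phi_{N-1}$.

The confluent form of (10) then shows that $T_N\ne0$, and that $\ln|T_N|-f$ is affine in $(y,\ell)$. Set

$$\psi=\frac{T_{N+1}}{T_N},\qquad\bar\psi=\frac{T_{N-1}}{T_N},\qquad U=2f_{yy}-\frac pN .$$

Appendix A.1 gives

$$\psi_\ell=\psi_{yy}+U\psi,\qquad-\bar\psi_\ell=\bar\psi_{yy}+U\bar\psi,\qquad f_{y\ell}=\psi\bar\psi. \tag{15}$$

To eliminate $\psi$ and $\bar\psi$, let $\rho=\psi\bar\psi$ and $\mathcal J=\bar\psi\psi_y-\psi\bar\psi_y$. Direct differentiation gives

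$$\rho_\ell=\mathcal J_y,\qquad\mathcal J_\ell=\partial_y\big(\rho_{yy}-4\psi_y\bar\psi_y\big)+2U_y\rho,\qquad4\rho\,\psi_y\bar\psi_y=\rho_y^2-\mathcal J^2. \tag{16}$$

By the first identity, $\mathcal J-f_{\ell\ell}$ does not depend on $y$. Each $\phi_j$ is $q^{-j-1/2}$ times a smooth function on $[0,\infty)^2$. Hence both $\psi$ and $\bar\psi$ are $q^{1/2}$ times smooth functions, and $\mathcal J\to0$ as $q\to0$. The same is true of $f_{\ell\ell}$, so $\mathcal J=f_{\ell\ell}$.

The last two identities in (16) now give (14). The case $N=\infty$ follows from the convergence of derivatives proved in §2.2. QED.

Equations (15) imply $U_\ell=2(\psi\bar\psi)_y$. They are the Yajima–Oikawa long wave–short wave system [18] in imaginary time. Wronskian solutions of such systems are classical [19], and Toda identities for non-colliding paths appear in [20]. What closes the system here is that $\partial_\ell$ acts in (8) both as the evolution and as a ladder operator.

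## 3. First tests and cumulants

### 3.1. One channel

For $N=1$ we have $\mathcal A_1=1$, and the kernel has rank one. Equation (12) becomes

$$F_1=1-p\int_0^\ell\langle e^{-pI_t}\rangle\,\mathrm dt ,$$

which agrees with (8) and (9) at $j=0$.

### 3.2. Variance

Let $\kappa_n(\ell)$ be the cumulants of $\tau_N(\ell)$. We expand (12) to second order in $p$, using $c_1=(1-e^{-2t})/2$ and $\langle I_t\rangle=(e^{2t}-1)/2$. This gives $\kappa_1=\ell$ and

$$\kappa_2=\sinh^2\ell-\ell^2+\frac{\sinh2\ell-2\ell}{2N}. \tag{17}$$

The order $p^2$ of (14) is $\kappa_2'''=4\kappa_2'+8\ell+4/N$, which (17) satisfies.

There is also an independent check. Equation (7) gives $\langle m_1(t)^2\rangle=\cosh2t+N^{-1}\sinh2t$. Since $m_1$ is a martingale, $\kappa_2''=2\operatorname{Var}m_1(\ell)$, which again yields (17).

### 3.3. Higher cumulants and the diffusive regime

Both sides of (14) are smooth up to $p=0$. For $n\ge2$, the order $p^n$ has the form

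$$\kappa_n'''-n^2(n-1)^2\,\kappa_n'=R_n, \tag{18}$$

where $R_n$ is a polynomial in $\kappa_1,\dots,\kappa_{n-1}$ and their first two derivatives.

By Jensen's inequality and comparison with one channel, all $L^k$ norms of $\tau_N-\ell$ are $O(\ell^{3/2})$ as $\ell\to0$. Hence $\kappa_n$, $\kappa_n'$ and $\kappa_n''$ vanish at $0$, and (18) determines every cumulant. For example, for $N=\infty$,

$$\kappa_3=\frac{\sinh6\ell}{72}+\frac38\sinh2\ell-\frac32\,\ell\cosh2\ell+\frac23\,\ell+2\ell^3=\frac{68}{105}\,\ell^7+O(\ell^9).$$

A direct calculation from (7) gives the same expression.

Still for $N=\infty$, suppose that $\kappa_m=O(\ell^{3m-2})$ for all $m<n$. Counting powers in (14) gives $R_n=O(\ell^{3n-5})$, so $\kappa_n=O(\ell^{3n-2})$. This therefore holds for every $n$. As $\kappa_2\simeq\ell^4/3$, the variable $\sqrt3\,(\tau_\infty(\ell)-\ell)/\ell^2$ becomes a standard Gaussian in the diffusive limit $\ell\to0$.

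## 4. Short time delays in thick wires

### 4.1. Exact law for the semi-infinite wire

We now turn to the situation studied in [6], and write $F(p)=F_\infty(p,\infty)$. Short delays correspond to large $p$, so we look for a determinant that tends to one in this limit.

On $L^2(\mathbb R\times\{\pm1\})$, let $\Omega$ be multiplication by $e^{2\mathrm i\pi\epsilon/3}$, and let $\mathcal K_r$ have the kernel

$$\mathcal K_r(\theta,\epsilon;\theta',\epsilon')=\frac{\exp\big[-\frac{3\sqrt3}2\,r\,(\cosh\theta+\cosh\theta')\big]}{4\pi\cosh\big[\frac{\theta-\theta'}2+\frac{\mathrm i\pi}{12}(\epsilon+\epsilon')\big]} .$$

**Theorem 3.** *For the semi-infinite thick wire in the unitary class, and for all $p>0$,*

$$\boxed{\;F(p)=C\,r^{1/12}\,e^{-9r^2/8}\,\sqrt{\det(1-\Omega\,\mathcal K_r)},\qquad r=(2p)^{1/3}\;} \tag{19}$$

*where $C=3^{-1/24}e^{-\zeta'(-1)}\approx1.127$. The time delay has a continuous density, and as $\tau\to0$,*

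$$\mathscr P(\tau)=\frac C{\sqrt{2\pi}}\Big(\frac3{2\tau}\Big)^{25/12}e^{-27/(32\tau^2)}\,\big(1+O(\tau^2)\big). \tag{20}$$

The proof occupies §§4.2–4.5. The value of $C$ is imported from [25]. As explained in §4.5, that work is equivalent to the leading behaviour of $F$ for large real $p$. The exact identity (19) is what allows us to reach the density.

### 4.2. The Tzitzéica equation

Let $h=p\,\partial_p\ln F$ and $w=-\partial_ph$, and let a dot denote $p\,\partial_p$. The functions $F_N(\cdot,\infty)$ converge to $F$ locally uniformly for $\operatorname{Re}p>0$. Setting $s=p/N$ in the equation of Chen and Its (Appendix A.3) and letting $N\to\infty$, we recover the known limiting equation [8, 9]

$$\dot w^2=1+4w^2(h+pw). \tag{21}$$

Two convexity properties will select the solution.

First, $h+pw=-p^2\partial_p^2\ln F\le0$. Therefore $|\dot w|\le1$.

Second, the integrand defining $F_N(p,\infty)$ from (1) is jointly log-concave in $\ln p$ and the ordered variables $\ln\lambda_i$. By Prékopa's theorem $\ln F_N$ is concave in $\ln p$, and so is $\ln F$. This means $w\ge0$. At a zero of $w$, Eq. (21) would give $\dot w=\pm1$, which is impossible. Hence $w>0$.

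Since $h(0^+)=0$, a constant $w$ would give $h+pw=0$ and contradict (21). As $w$ is analytic, we may thus differentiate (21) and divide by $\dot w$. The result is

$$(p\partial_p)^2\ln w=2pw-w^{-2}.$$

Put $w=e^{u}/r$ and $\Delta=\partial_r^2+r^{-1}\partial_r$. On the whole half-line $r>0$ we obtain

$$\Delta u=9\,(e^{u}-e^{-2u}),\qquad\Delta\ln F=-\tfrac92\,e^{u}. \tag{22}$$

The first equation is the radial Tzitzéica equation, a known form of degenerate Painlevé III [21]. The bound $|\dot w|\le1$ becomes

$$u\le\ln r+O(\ln|\ln r|),\qquad r\to0. \tag{23}$$

### 4.3. A family of determinantal solutions

Fredholm determinant solutions of radial Toda equations go back to Tracy and Widom [22]. We use a version with a positive operator.

Without its exponential factor, $\mathcal K_r$ is a convolution in $\theta$. Its Fourier symbol is the $2\times2$ matrix

$$\frac{e^{-\pi k(\epsilon+\epsilon')/6}}{2\cosh\pi k}.$$

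This matrix is positive of rank one. Its non-zero eigenvalue, $\cosh(\pi k/3)/\cosh\pi k$, has maximum $1$. Consequently

$$\mathcal K_r\ge0,\qquad\|\mathcal K_r\|\le e^{-3\sqrt3\,r},\qquad\lim_{r\to0}\|\mathcal K_r\|=1. \tag{24}$$

The operator is trace class for $r>0$, and its trace is exponentially small for large $r$.

For $\mu\ge1$ let $d_n=\det(1-\mu\,\Omega^n\mathcal K_r)$. The exchange $\epsilon\to-\epsilon$ turns $\Omega$ into $\bar\Omega=\Omega^{-1}$. It turns $\mathcal K_r$ into its complex conjugate, which is also its transpose. Hence $d_n$ is real and $d_{-n}=d_n$. Since $\Omega^3=1$, we also have $d_2=d_1$.

The $d_n$ are limits of the soliton determinants of Appendix A.2. For $\theta$ on a grid of mesh $\delta$ and $\omega=\theta+\mathrm i\pi\epsilon/6$, choose the parameters

$$\alpha=e^{\omega},\qquad\gamma=-e^{\bar\omega},\qquad a=-\frac{\mu\,\delta\,e^\theta}{2\pi}.$$

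Then $\alpha/\gamma=\Omega^{-1}$, and the soliton phase is $\sqrt3\,(s_1e^\theta+s_2e^{-\theta})$.

As the grid fills the real line, Hadamard's inequality gives locally uniform convergence of the determinants for $\operatorname{Re}s_1,\operatorname{Re}s_2<0$. Their derivatives therefore converge too. For negative $s_1,s_2$, a translation of $\theta$ and a diagonal conjugation identify the limit with $d_{-n}=d_n$ at $r=\frac23\sqrt{s_1s_2}$. On functions of $r$ one has $\partial_{s_1}\partial_{s_2}=\Delta/9$.

Wherever $d_0$ and $d_1$ are positive, set $u_\mu=\ln(d_0/d_1)$. The Toda equation becomes

$$\Delta\ln d_0=9\,(1-e^{-2u_\mu}),\qquad\Delta\ln d_1=9\,(1-e^{u_\mu}). \tag{25}$$

Thus $u_\mu$ solves the first equation in (22).

For $\mu=1$, this solution exists for all $r>0$, by (24). For $\mu>1$ it exists for $r>r_\mu$, where $r_\mu$ is the largest root of $\mu\|\mathcal K_r\|=1$. By (24), $r_\mu>0$ and $r_\mu\to0$ as $\mu\downarrow1$. Also $d_0(r_\mu)=0$. For large $r$, $u_\mu\simeq-\frac32\mu\operatorname{tr}\mathcal K_r$ is negative.

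### 4.4. Identification of the solution

We show that $u=u_1$. In the variable $x=\ln r$, the equation is

$$u''=9e^{2x}(e^u-e^{-2u}).$$

Its right side increases with $u$ and vanishes at $u=0$. This has two consequences for solutions defined on a half-line $x>x_0$.

(i) *Each such solution tends to zero.* Indeed $|u|$ is convex, with $|u|''\ge9e^{2x}(e^{|u|}-1)$. If it were increasing at some point, it would blow up at a finite $x$. It therefore decreases to a limit, and the inequality forces this limit to be zero.

(ii) *The difference of two distinct such solutions never vanishes, and its modulus is convex and strictly decreasing.* Indeed the modulus is convex and, by (i), tends to zero. If it vanished at one point it would vanish from there on, and the two solutions would coincide.

Let $\mu>1$. Comparison with the zero solution shows that $u_\mu$ is negative and increasing. If it stayed bounded as $r\downarrow r_\mu$, so would $\ln d_0$, by (25). This contradicts $d_0(r_\mu)=0$, so $u_\mu\to-\infty$ there. Then (ii) gives $u>u_\mu$ for all $r>r_\mu$. Letting $\mu\downarrow1$, we find $u\ge u_1$.

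Suppose that $u\ne u_1$. By (ii), $u-u_1\ge\varepsilon|x|$ as $x\to-\infty$, for some $\varepsilon>0$. Together with (23), this implies that $\eta=x-u_1$ tends to $+\infty$ as $x\to-\infty$. But $u_1<0$, so

$$\eta''\ge9\,(e^{2\eta}-1)\qquad\text{for }x\le0 .$$

Such a function blows up at a finite $x$, whereas $u_1$ exists everywhere. Hence $u=u_1$.

In particular $u<0$, that is $w<(2p)^{-1/3}$. Integrating twice from $p=0$ gives a bound that will be used in §4.6:

$$-\ln F(p)\le\tfrac98\,(2p)^{2/3}. \tag{26}$$

### 4.5. The constants and the density

By (22) and (25) with $\mu=1$,

$$\Delta\big(\ln F+\tfrac98r^2-\tfrac12\ln d_1\big)=0.$$

Thus $F=C\,r^{\nu}e^{-9r^2/8}\sqrt{d_1}$ for some constants $C$ and $\nu$.

*The exponent.* As $r\to\infty$ we have $h=-\frac34r^2+\frac\nu3$ and $w=1/r$, up to errors that are exponentially small together with their derivatives. Equation (21) reduces to $\frac1{9r^2}=\frac{4\nu}{3r^2}$. Hence $\nu=1/12$.

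*The constant.* Let $G_1,G_2$ be independent $N\times N$ standard complex Gaussian matrices. The eigenvalues of $\Sigma=G_1^\dagger G_1$ follow (1). Given $G_1$, the matrix $W=(G_2G_1)^\dagger G_2G_1$ has density proportional to $e^{-\operatorname{tr}\Sigma^{-1}W}$ on positive matrices. Shifting $W$ by $(p/N)\mathbf 1$ gives the familiar identity

$$\operatorname{Prob}\big(N\lambda_{\min}(W)>p\big)=F_N(p,\infty).$$

The probability of a rescaled eigenvalue in $[0,\varepsilon]$ is at most $1-F(\varepsilon)$, which is small uniformly in $N$. So $F(p)$ is the gap probability of the limiting process of Appendix A.4. Comparison with the asymptotics stated there gives $C$, and (19) is proved.

*The density.* The square of (19) extends analytically to $\operatorname{Re}p>0$. In that half-plane, for large $|p|$, one has $d_1=1+O(e^{-|r|})$, because $\mathcal K_r$ has the same trace norm as $\mathcal K_{\operatorname{Re}r}$. Also $\operatorname{Re}r^2\ge|r|^2/2$. Hence $F$ is integrable on vertical lines, and $\mathscr P$ is given by the Bromwich integral.

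The exponent $p\tau-\frac98r^2$ has its saddle point at $r=3/(2\tau)$. Its value there is $-27/(32\tau^2)$, and its second $p$-derivative is $r^{-4}$. Along the vertical line through the saddle, its real part decreases strictly on both sides. Laplace's method, with large parameter $\tau^{-2}$, gives (20). QED.

Comparing (20) with (2), we see that the exponential of [6] is correct. Its undetermined constant, fixed there to $2/\sqrt3\approx1.15$ by normalisation, must be replaced at small $\tau$ by $C\,(3/2\tau)^{1/12}$. In particular $\mathscr P/\mathscr P_{\rm GT}\to\infty$ as $\tau\to0$. The correcting factor varies very slowly and is about $1.17$ at $\tau=1$, which is consistent with the good numerical agreement reported in [6].

### 4.6. Wires of finite length

**Theorem 4.** *For the model of §2.1, with $1\le N\le\infty$, $\ell>0$ and $t>0$,*

$$\boxed{\;1\le\frac{\operatorname{Prob}(\tau_N(\ell)\le t)}{\operatorname{Prob}(\tau_N(\infty)\le t)}\le\exp\frac{729}{32\,\ell^2}\;} \tag{27}$$

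*In particular, for a thick wire of fixed length and $t\to0$, $\operatorname{Prob}(\tau_\infty(\ell)\le t)$ lies between two positive constant multiples of $t^{11/12}e^{-27/(32t^2)}$.*

*Proof.* The lower bound holds because $\tau_N(\ell)\le\tau_N(\infty)$. For the upper bound, let $N<\infty$.

*Laplace transforms.* Fix $p>0$ and set

$$D(\ell)=\ln\frac{F_N(p,\ell)}{F_N(p,\infty)}>0 .$$

Let $\langle\cdot\rangle_*$ be the average with the normalised weight $e^{-p\tau_N(\ell)}$. Then $-D'=\langle p\,m_1(\ell)\rangle_*$.

The function $\Phi(P)=\langle e^{-\operatorname{tr}P\mathcal Q(\infty)}\rangle$ is convex and unitarily invariant. Averaging $P$ over conjugations, and then using $F_N\ge F_\infty$ and (26), gives

$$\Phi(P)\ge F_N(\operatorname{tr}P,\infty)\ge\exp\big[-\tfrac98(2\operatorname{tr}P)^{2/3}\big].$$

By (5), $e^{-D}=\langle\Phi(p\,X(\ell)X(\ell)^\dagger/N)\rangle_*$. Jensen's inequality therefore yields

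$$D\le\tfrac98\,(-2D')^{2/3},\qquad\text{that is,}\qquad\big(D^{-1/2}\big)'\ge\tfrac14\big(\tfrac89\big)^{3/2}.$$

Integrating from $0$ to $\ell$ gives $D(\ell)\le729/(32\ell^2)$, uniformly in $p$ and $N$.

*Probabilities.* Let $\varphi\ge0$ be a bounded continuous function of the trace, and let $g_p(Q)=e^{-p\operatorname{tr}Q/N}$. The definition of the semigroup shows that $\mathsf P_\ell\,g_p(Q)\le F_N(p,\ell)$ for all $Q\ge0$. By the reversibility (6),

$$\int g_p\,\mathsf P_\ell\varphi\;\mathrm d\Pi=\int\varphi\,\mathsf P_\ell\,g_p\;\mathrm d\Pi\le F_N(p,\ell)\int\varphi\,\mathrm d\Pi .$$

Divide by $\int g_p\,\mathrm d\Pi=F_N(p,\infty)$ and let $p\to\infty$. The normalised measure $g_p\Pi$ concentrates at $Q=0$, where $\mathsf P_\ell\varphi$ is continuous. We obtain

$$\langle\varphi(\mathcal Q(\ell))\rangle\le e^{729/(32\ell^2)}\,\langle\varphi(\mathcal Q(\infty))\rangle .$$

This inequality between the laws of $\tau_N(\ell)$ and $\tau_N(\infty)$ passes to the limit $N\to\infty$, and it implies (27). The last assertion follows by integrating (20). QED.

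## 5. Conclusion

We have obtained the distribution of the Wigner time delay for the isotropic model of a disordered wire in the unitary class.

- *Any finite length.* The Laplace transform is the Fredholm determinant (12), for every number of channels and in the thick wire limit. The only random ingredient of its kernel is a one-channel exponential functional.
- *Integrability.* Its logarithm solves (14), which produces all cumulants recursively.
- *Semi-infinite thick wire.* Equation (19) gives everything that lies beyond the large deviation function: one constant, one power, and exponentially small terms. There are no corrections in inverse powers of $p$. By §4.5, the same formula describes the smallest singular value of a product of two large square complex Gaussian matrices.
- *Short delays.* In a thick wire of any fixed length, their probability is of order $t^{11/12}e^{-27/(32t^2)}$.

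Several questions remain open. The reduction (10) is specific to $\beta=2$, so the orthogonal and symplectic classes are not solved here. We have bounded the ratio in (27) but have not computed its limit as $t\to0$. Finally, the scaling of the cumulants suggests that, for thick wires in the diffusive regime, $\ln F_\infty\simeq\ell^{-2}\mathcal F(p\ell^3)$, with $\mathcal F$ given by a self-similar reduction of (14). We have not proved the corresponding large deviation principle.

## Appendix A. Results used in the text

**A.1. Wronskian identities.** Let $\phi$ solve $\phi_\ell=\phi_{yy}+V(y)\phi$. Put $T_n=\det[\partial_y^i\partial_\ell^k\phi]_{i,k=0}^{n-1}$ and $T_0=1$. Where $T_N\ne0$, define $\psi=T_{N+1}/T_N$, $\bar\psi=T_{N-1}/T_N$ and $U=V+2\partial_y^2\ln|T_N|$. Then

$$\psi_\ell=\psi_{yy}+U\psi,\qquad-\bar\psi_\ell=\bar\psi_{yy}+U\bar\psi,\qquad\partial_y\partial_\ell\ln|T_N|=\psi\bar\psi .$$

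The first two equations are the Darboux–Crum theorem for the heat equation and its adjoint [23], applied to the solutions $\partial_\ell^k\phi$. The third is the Desnanot–Jacobi identity.

**A.2. Solitons of the Toda lattice [24].** Take finitely many parameters $a_i,\alpha_i,\gamma_i$, with $\alpha_i\gamma_i\ne0$ and $\alpha_i\ne\gamma_j$ for all $i,j$. The determinants

$$d_n=\det\left[\delta_{ij}+\frac{a_i}{\alpha_i-\gamma_j}\Big(\frac{\alpha_i}{\gamma_i}\Big)^ne^{(\alpha_i-\gamma_i)s_1+(\alpha_i^{-1}-\gamma_i^{-1})s_2}\right]$$

satisfy

$$d_n\,\partial_{s_1}\partial_{s_2}d_n-\partial_{s_1}d_n\,\partial_{s_2}d_n=d_n^2-d_{n+1}d_{n-1}.$$

**A.3. The equation of Chen and Its ([7], Theorem 3).** In the ensemble (1), the function $H_N(s)=s\,\partial_s\ln\langle e^{-s\sum_i1/\lambda_i}\rangle$ satisfies, for $s>0$,

$$(sH_N'')^2=N^2(1-2H_N')^2-4\,(N^2+sH_N'-H_N)\,H_N'\,(H_N'-1).$$

The theorem is stated for the weight $\lambda^\alpha e^{-\lambda-s/\lambda}$ with $\alpha>0$. The case $\alpha=0$ follows by continuity.

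**A.4. Products of two Gaussian matrices.** Let $W$ be as in §4.5. The eigenvalues of $NW$ form a determinantal process whose kernel converges, locally uniformly on $(0,\infty)^2$, to a Meijer G-kernel [26]. Large gap asymptotics for these kernels were found in [27] and completed in [25]. For two square factors, the probability that the limiting process has no point in $[0,p]$ is, as $p\to\infty$,

$$2^{1/36}\,3^{-1/24}\,e^{-\zeta'(-1)}\;p^{1/36}\exp\big(-9\cdot2^{-7/3}\,p^{2/3}\big)\,(1+o(1)).$$
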